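# On the Number of Simulations and Iterations Required by Monte Carlo Likelihood Methods for Latent Variable Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Monte Carlo Maximum Likelihood (MCML) fits a latent variable model by simulating the latent variables at a reference value of the parameter and averaging complete-data likelihood ratios. From a fixed reference value, it needs a number of simulations that is exponential in the number $n$ of observations. This paper determines the cost of the best possible use of the same simulated ratios, when $r$ reference values may be chosen one after the other. For independent observations with bounded log-likelihood ratios, the critical number of simulations for efficient estimation is $\exp\{(c_r+o(1))(\log n)^{1+1/r}\}$, with an explicit constant $c_r$. A damped cumulant expansion is efficient above this threshold. Below it, every procedure fails to be $\sqrt n$-consistent in some two-component mixture. With polynomially many simulations, the number of reference values that is necessary and sufficient is of order $\log\log n$, whereas iterated MCML and all non-adaptive procedures need at least order $\log n$. The optimal orders are the same for uniformly mixing hidden Markov models.

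**Keywords**

Adaptivity, Cumulant Expansion, Lower Bounds, Missing Data, Monte Carlo Maximum Likelihood

**Running Headline**

Cost of Monte Carlo Likelihood Methods

## 1 Introduction

The likelihood ratio of a latent variable model is the conditional expectation of the complete-data likelihood ratio. The MCML method of Geyer and Thompson (1992) replaces this expectation by an average over $s_n$ simulations, all drawn under one reference value $\varphi$, and maximizes the result. Cappé, Douc, Moulines and Robert (2002) showed that, for fixed $\varphi$, this requires $s_n$ to grow exponentially with $n$. They left open the behavior of the iterated method of Geyer (1996), in which each maximizer becomes the next reference value. They also suggested that methods of this kind cannot avoid alternating between simulation and maximization.

That suggestion concerns all the ways of using the simulations, so it cannot be settled by studying one estimator. We settle it by computing the optimal trade-off between the number $r$ of rounds, each with one reference value, and the number $s_n$ of simulations per round. The worst-case costs of efficient estimation are as follows.

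| Method | Simulations, for fixed $r$ | Rounds, for polynomial $s_n$ |
|---|---|---|
| Iterated MCML | at least $e^{cn}$ | at least $c\log n$ |
| Best non-adaptive procedure | $\exp\{\Theta((\log n)^2)\}$ | at least $c\log n$ |
| Best procedure | $\exp\{(c_r+o(1))(\log n)^{1+1/r}\}$ | $\Theta(\log\log n)$ |

The exponential cost is therefore due to averaging, and the same simulations can be used far more economically. Alternation is nevertheless necessary: no bounded number of rounds brings the cost down to a polynomial, even if only consistency is required.

Chatterjee and Diaconis (2018) identified the sample size needed by importance sampling, and Block and Shetty (2026) obtained worst-case bounds for all estimators of a normalizing constant under a divergence constraint. These bounds are exponential in our setting. We escape them because the log-weight is a sum of many weakly dependent terms, although the terms are never observed separately. Our model of access to the simulations extends the oracle used for partition functions by Kolmogorov (2018), Harris *et al.* (2026) and Guo *et al.* (2026). In those works a round may contain any number of parameter values, whereas here the number of reference values is the limited resource. The methods of Lee (1995) and Sung and Geyer (2007) approximate the likelihood one observation at a time. They require an explicit factorization and fall outside the class studied here.

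Several of our tools are borrowed. Cumulant expansions of likelihood ratios go back to Zwanzig (1954), and Hummel, Hunter and Handcock (2012) use the second-order one in MCML. Truncating the logarithm of a zero-free function after a change of variable is the method of Barvinok (2016); see Trefethen (2020) on the conditioning of such continuations. Bernoulli sums with matching moments were studied by Roos (2000), and were built from Chebyshev points by Diakonikolas, Kane and Stewart (2016). Perturbations that vanish to high order at past iterates appear in the lower bounds of Brent, Winograd and Wolfe (1973) for noiseless root-finding. To our knowledge, the trade-off itself and the lower bound for adaptive simulation are new.

Section 2 defines the class of procedures and the algorithm. Section 3 examines iterated MCML in a mixture model. Sections 4 and 5 treat a fixed and a growing number of rounds, and Section 6 treats dependent latent variables. Simulations are exact and independent throughout. We count simulations and rounds, not arithmetic operations.

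## 2 Procedures based on simulated likelihood ratios

### 2.1 Notations and hypotheses

Let $\mathbf Y_{1:n}$ be the observations, $\mathbf Z_{1:n}$ the latent variables, $f_n>0$ their joint density, $g_n$ the likelihood and $\ell_n(\theta)=n^{-1}\log g_n(\mathbf Y_{1:n};\theta)$. The parameter set $\Theta\subset\mathbb R^d$ is compact and convex, and $\theta_*$ is the true value. We fix a norm and a starting value $\varphi\in\Theta$, and put
$$R\triangleq\max_{\theta\in\Theta}\|\theta-\varphi\|>0,\qquad \gamma\triangleq\log\coth(R/4).$$

A *simulation at* $\psi\in\Theta$ draws $\mathbf Z_{1:n}$ from its conditional law given $\mathbf Y_{1:n}$ under $\psi$, and returns the function
$$\theta\mapsto W_\psi(\theta)\triangleq\log\frac{f_n(\mathbf Y_{1:n},\mathbf Z_{1:n};\theta)}{f_n(\mathbf Y_{1:n},\mathbf Z_{1:n};\psi)}.$$
Writing $E_\psi$ for this conditional expectation, we have
$$n\{\ell_n(\theta)-\ell_n(\psi)\}=\log E_\psi\, e^{W_\psi(\theta)}.\tag{1}$$

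**Definition 1** *An $(r,s)$-procedure runs $r$ rounds. In round $j$ it chooses $\varphi_j\in\Theta$, with $\varphi_1=\varphi$, and receives $s$ independent simulations at $\varphi_j$. It then returns $\tilde\theta_n\in\Theta$. Its choices are arbitrary measurable functions of the data, the earlier simulations and auxiliary randomness. It knows $n$, $\Theta$ and the constants in the hypotheses, and has no other access to the model. It is non-adaptive if the $\varphi_j$ do not depend on the simulations.*

This class contains MCML, iterated MCML, Stochastic EM (Celeux and Diebolt, 1985), Monte Carlo EM (Wei and Tanner, 1990) and Monte Carlo Newton–Raphson. We assume that

**(H1)** The pairs $(Y_i,Z_i)$ are i.i.d. with density $f(y,z;\theta)$. For all $y,\theta,\theta'$, the values of $z\mapsto\log\{f(y,z;\theta)/f(y,z;\theta')\}$ lie in an interval of length $\|\theta-\theta'\|$.

**(H2)** There is $\lambda>0$ such that, with probability tending to one, $\ell_n$ has a maximizer $\hat\theta_n$ and
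$$\lambda\|\theta-\hat\theta_n\|^2\le\ell_n(\hat\theta_n)-\ell_n(\theta)\le\lambda^{-1}\|\theta-\hat\theta_n\|\qquad(\theta\in\Theta).$$
Moreover, $\hat\theta_n-\theta_*=O_P(n^{-1/2})$.

After rescaling the norm, **(H1)** holds for any i.i.d. model in which $\nabla_\theta\log f$ is bounded. No analyticity in $\theta$ is required. Hypothesis **(H2)** is the usual behavior of a regular identifiable model, and it allows local maxima. We call a procedure *efficient* if $\sqrt n(\tilde\theta_n-\hat\theta_n)\to0$ in probability.

### 2.2 The damped cumulant algorithm

Let $\kappa_j(\theta)$ be the $j$th cumulant of $W_\psi(\theta)$. Formally, (1) equals $\sum_j\kappa_j(\theta)/j!$. The $j$th cumulant can be estimated to within about $n^{j/2}/\sqrt s$, so roughly $\log s/\log n$ cumulants are usable. The series may diverge, however, and has to be resummed.

One *step* of the algorithm takes a reference value $\psi$, a radius $D\in(0,R]$ and an order $K\ge1$. Define
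$$h_D(u)=\frac4D\operatorname{artanh}u,\qquad\tau=\tanh(D/4),\qquad \chi_j=\sum_{i\le K}\tau^i\,[u^i]\,h_D(u)^j,$$
where $[u^i]$ extracts a Taylor coefficient. Since $h_D$ has nonnegative coefficients and $h_D(\tau)=1$, we have $0\le \chi_j\le1$.

1. Split $s$ simulations at $\psi$ into $G=\lceil8(d+1)\log(1+2Rn^2)\rceil$ batches of size $m=\lfloor s/G\rfloor$.
2. For each batch, with $\hat\kappa_j(\theta)$ the cumulants of the empirical distribution, compute
$$\hat\kappa_1(\theta)+\sum_{j=2}^K\chi_j\frac{\hat\kappa_j(\theta)}{j!}.\tag{2}$$
3. Return a maximizer of the median of the $G$ values (2) over a maximal $n^{-2}$-separated subset of $\{\theta\in\Theta:\|\theta-\psi\|\le D\}$.

The output is the next reference value. The radii and the order are specified in the proofs. Taking a median over batches is the device of Nemirovsky and Yudin (1983).

## 3 A simple illustration

Let $Z_i\in\{0,1\}$ have success probability $\pi=e^\theta/(1+e^\theta)$, and let $Y_i$ have density $q_{Z_i}$, where $q_0\ne q_1$ are positive densities that do not depend on $\theta$. Take $\Theta=[-R,R]$ and $\varphi=0$. Then **(H1)** holds, and
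$$W_\psi(\theta)=(\theta-\psi)S-n\log\frac{1+e^\theta}{1+e^\psi},\qquad S=\sum_{i=1}^nZ_i.\tag{3}$$
A simulation is thus equivalent to a draw of $S$. In this model iterated MCML follows the EM algorithm unless $s_n$ is exponentially large.

**Proposition 1** *Suppose $0<|\theta_*|<R$. There are $c\in(0,1)$ and $C<\infty$ such that the output of $r_n$ rounds of iterated MCML satisfies, with probability tending to one,*
$$|\tilde\theta_n-\hat\theta_n|\ge c^{r_n+1}-C\sqrt{\log(nr_ns_n)/n}.$$

*Proof.* Parametrize by $\pi$, and let $T(\pi)=E_\pi S/n$ be the EM map. With probability tending to one, the maximum likelihood estimate $\hat\pi$ is interior and bounded away from $1/2$, and
$$T'(\pi)\ge\frac1n\sum_i\min\{q_0/q_1,\,q_1/q_0\}(Y_i)\ge c_0$$
for some $c_0\in(0,1)$. Also $T(\pi)-\pi=\pi(1-\pi)\,d\ell_n/d\pi$, so $T(\hat\pi)=\hat\pi$ and $T(\pi)$ lies between $\pi$ and $\hat\pi$.

Put $u=\sqrt{\log(nr_ns_n)/n}$. By Hoeffding's inequality, with probability tending to one, every $S/n$ simulated in every round $j$ is within $u$ of $T(\pi_j)$. The MCML criterion is a positive combination of the functions $\pi^S(1-\pi)^{n-S}$. It therefore increases below $T(\pi_j)-u$ and decreases above $T(\pi_j)+u$. Hence $|\pi_{j+1}-\hat\pi|\ge c_0|\pi_j-\hat\pi|-u$, and the claim follows by iteration. □

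This gives the first line of the table. The same model provides all our lower bounds. We write $\mathcal M_R$ for the set of these mixtures that satisfy **(H2)** with the constant $\lambda(R)$ of Appendix A.3.

## 4 Asymptotic properties with a fixed number of rounds

The first result gives the optimal accuracy for a given budget.

**Theorem 1** *Fix $r\ge1$ and put $k_n=\log s_n/\log n$.*

*(a) If $k_n\to\infty$, the damped cumulant algorithm yields $(r,s_n)$-procedures such that, under* **(H1)** *and* **(H2)***, with probability tending to one,*
$$\|\tilde\theta_n-\hat\theta_n\|\le\exp\{-(\gamma-o(1))k_n^r\}+O(1/n).$$

*(b) Suppose $k_n\to\infty$, $k_n=O(\log n)$ and $\gamma'>\gamma$. For every sequence of $(r,s_n)$-procedures there is a model in $\mathcal M_R$ for which*
$$\limsup_{n\to\infty}P\big(|\tilde\theta_n-\hat\theta_n|\ge\exp\{-\gamma'k_n^r\}\big)=1.$$

*(c) If $k_n$ is bounded, every sequence of $(r,s_n)$-procedures is inconsistent in some model of $\mathcal M_R$.*

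The unfavorable model is correctly specified and does not change with $n$. The critical budget is obtained by equating $\gamma k_n^r$ with $\frac12\log n$.

**Theorem 2** *Fix $r\ge1$, suppose $\log s_n\sim c(\log n)^{1+1/r}$ with $c>0$, and put*
$$c_r\triangleq\{2\log\coth(R/4)\}^{-1/r}.$$

*(a) If $c>c_r$, the damped cumulant algorithm with $r$ rounds is efficient under* **(H1)** *and* **(H2)**.

*(b) If $c<c_r$, every sequence of $(r,s_n)$-procedures fails to be $\sqrt n$-consistent in some model of $\mathcal M_R$.*

*Proof.* Here $k_n^r\sim c^r\log n$. If $c>c_r$, then $\gamma c^r>1/2$ and Theorem 1(a) applies. If $c<c_r$, apply Theorem 1(b) with $\gamma'c^r<1/2$, and use $\hat\theta_n-\theta_*=O_P(n^{-1/2})$. □

In particular, a single round at an arbitrary fixed $\varphi$ gives an efficient estimator from $n^{O(\log n)}$ simulations. The constant also differs in kind from the divergences that govern importance sampling. By **(H1)**, $R$ bounds the Hilbert projective distance between the conditional laws of one latent variable at $\varphi$ and at $\theta$. The number $e^{-\gamma}=\tanh(R/4)$ is the contraction coefficient that Birkhoff (1957) associates with diameter $R$.

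## 5 Asymptotic behavior with a growing number of rounds

By Theorem 1(c), a polynomial budget forces the number of rounds to be unbounded. It needs to grow only very slowly.

**Theorem 3** *Let $s_n=\lfloor n^a\rfloor$ with $a>0$.*

*(a) There is a procedure, efficient under* **(H1)** *and* **(H2)***, that uses $\log\log n/\log(\lceil a\rceil+1)+O(1)$ rounds.*

*(b) If $r_n\le(1-\epsilon)\log\log n/\log(a+6)$ for some $\epsilon>0$, every sequence of $(r_n,s_n)$-procedures fails to be $\sqrt n$-consistent in some model of $\mathcal M_R$.*

The gain comes from choosing each reference value in the light of the earlier simulations, as the next result shows.

**Theorem 4** *There is $c=c(R)>0$ such that every sequence of non-adaptive $(r_n,s_n)$-procedures with $r_n\log(ns_n)\le c(\log n)^2$ fails to be $\sqrt n$-consistent in some model of $\mathcal M_R$.*

Thus two reference values chosen in sequence are asymptotically better than any fixed number chosen in advance.

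## 6 Dependent latent variables

The upper bounds use independence only to control
$$\Lambda_\theta(t)\triangleq\log E_\psi\exp\big[t\{W_\psi(\theta)-E_\psi W_\psi(\theta)\}\big]$$
for complex $t$. It can therefore be replaced by the following hypothesis.

**(H3)** There are $B,b_0>0$ such that, with probability tending to one, for all $\psi\ne\theta$ in $\Theta$, the function $\Lambda_\theta$ extends holomorphically, with modulus at most $Bn$, to the rectangle
$$\|\theta-\psi\|\,|\operatorname{Re}t|<2R,\qquad\|\theta-\psi\|\,|\operatorname{Im}t|<b_0.$$

**Theorem 5** *Assume* **(H2)** *and* **(H3)***. For fixed $r$, there is an efficient $(r,s_n)$-procedure with $\log s_n=O((\log n)^{1+1/r})$. For $s_n=\lfloor n^a\rfloor$, $a>0$, there is an efficient procedure with $O(\log\log n)$ rounds.*

**Proposition 2** *Consider a hidden Markov model $f_n=\prod_iq_\theta(z_{i-1},z_i)e_\theta(y_i|z_i)$, with $z_0$ fixed. Suppose that $q_\theta$ is uniformly bounded away from $0$ and $\infty$. Suppose also that, for each $y$, the logarithm of the ratio of $q_\theta(z,z')e_\theta(y|z')$ to its value at $\theta'$ ranges, as $(z,z')$ varies, in an interval of length $\|\theta-\theta'\|$. Then* **(H3)** *holds.*

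The mixtures of Section 3 satisfy these conditions with constants depending only on $R$, so both orders in Theorem 5 are optimal. Within the class **(H3)**, they remain optimal if procedures also see the simulated latent variables. Indeed, declaring $S$ to be the latent variable in Section 3 leaves the law of (3) unchanged.

## 7 Conclusion

Efficient estimation from simulated complete-data likelihood ratios costs $\exp\{(c_r+o(1))(\log n)^{1+1/r}\}$ simulations with $r$ reference values, and of order $\log\log n$ reference values with a polynomial budget. This confirms that simulation and maximization must alternate if both resources are to be kept small, and shows that MCML and its iterated version are far from optimal.

Two questions remain open. The constants in Theorem 3 agree only in the limit $a\to\infty$. Also, the uniformity in $y$ required by **(H1)** excludes Gaussian mixtures with unknown means, for which the critical budget may be different.

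# Appendix

## A Proofs of Section 4

### A.1 One step of the algorithm

We condition on the data. Constants $C$ depend only on $R$ and $\lambda$. The truncation error of (2) is
$$b(\theta)\triangleq n\{\ell_n(\theta)-\ell_n(\psi)\}-\kappa_1(\theta)-\sum_{j=2}^K\chi_j\kappa_j(\theta)/j!.$$

**Lemma 1** *Under* **(H1)***, if $\theta,\theta'\in\Theta$ are within $D$ of $\psi$, then $|b(\theta)-b(\theta')|\le CnK^2\tau^K\|\theta-\theta'\|$.*

*Proof.* For one observation, let $X_0$ and $X_1$ be the centered complete-data log-ratios of $\theta$ and $\theta'$ against $\psi$. Put $X_\alpha=(1-\alpha)X_0+\alpha X_1$ for $\alpha\in[0,1]$. Each $X_\alpha$ ranges in an interval of length $D$, and $|X_1-X_0|\le\|\theta-\theta'\|$. For $|\operatorname{Im}t|<\pi/D$, the arguments of $e^{tX_\alpha}$ lie in a sector of opening $D|\operatorname{Im}t|<\pi$, so
$$|Ee^{tX_\alpha}|\ge\cos(D\operatorname{Im}t/2)\,E|e^{tX_\alpha}|>0.$$
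Hence $\log Ee^{tX_\alpha}$ is holomorphic in this strip. Differentiating in $\alpha$ and summing over the observations gives
$$|\Lambda_\theta(t)-\Lambda_{\theta'}(t)|\le\frac{n|t|\,\|\theta-\theta'\|}{\cos(D\operatorname{Im}t/2)}.$$

The function $h_D$ maps the unit disc onto the strip. For $t=h_D(u)$ with $|u|=\rho<1$,
$$|t|\le\frac4{D(1-\rho)},\qquad\cos(D\operatorname{Im}t/2)=\frac{1-|u|^2}{|1-u^2|}\ge1-\rho.$$
Write $\Lambda_\theta(h_D(u))=\sum_iA_i(\theta)u^i$. Cauchy's inequality with $\rho=i/(i+1)$ gives
$$|A_i(\theta)-A_i(\theta')|\le4en(i+1)^2\|\theta-\theta'\|/D.$$
By (1), the identity $h_D(\tau)=1$ and the definition of $\chi_j$,
$$b(\theta)=\sum_{i>K}A_i(\theta)\tau^i.\tag{4}$$
Summing and using $\tau\le D/4$ and $\tau\le\tanh(R/4)$ completes the proof. □

**Lemma 2** *Suppose $E\exp(|X-EX|/v)\le4$ with $v\ge1$. With probability at least $3/4$, the empirical cumulants of $m\ge16$ independent copies of $X$ satisfy*
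$$\sum_{j\le K}|\hat\kappa_j-\kappa_j|/j!\le\zeta\triangleq4(18v)^K/\sqrt m.$$

*Proof.* We may assume $EX=0$. Since $|X|^j/j!\le(2v)^je^{|X|/(2v)}$, the $L^2$ norm of $X^j/j!$ is at most $2(2v)^j$. Let $M$ and $\hat M$ be the true and empirical moment generating functions. On the complex disc $|t|\le1/(18v)$, termwise estimation gives
$$|M-1|\le2\sum_{j\ge1}9^{-j}=\frac14,\qquad E\sup|\hat M-M|\le\frac1{4\sqrt m}.$$
With probability at least $3/4$, the supremum is at most $m^{-1/2}\le1/4$. Both functions then take values in $\{|z-1|\le1/2\}$, so $|\log\hat M-\log M|\le2/\sqrt m$. Cauchy's inequality gives $|\hat\kappa_j-\kappa_j|/j!\le2(18v)^j/\sqrt m$, and we sum over $j$. □

**Lemma 3** *Assume* **(H1)***, the inequalities in* **(H2)***, $\|\psi-\hat\theta_n\|\le D$ and $m\ge16$. Put $v=\max(1,D\sqrt n)$. With probability $1-O(n^{-2})$, the output $\theta^+$ of one step satisfies*
$$\|\theta^+-\hat\theta_n\|\le\Phi(D)\triangleq C\Big\{K^2\tanh(D/4)^K+\frac{(18v)^{K/2}}{n^{1/2}m^{1/4}}+\frac1n\Big\}.\tag{5}$$

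*Proof.* By Hoeffding's lemma, $\Lambda_\theta(t)\le nD^2t^2/8$ for real $t$, so Lemma 2 applies to $W_\psi(\theta)$. At a given grid point, the median of (2) is within $\zeta$ of $n\{\ell_n(\theta)-\ell_n(\psi)\}-b(\theta)$, except with probability $e^{-G/8}$. The grid has at most $(1+2Rn^2)^d$ points, so this holds on the whole grid with probability $1-O(n^{-2})$.

Put $\delta=\|\theta^+-\hat\theta_n\|$ and $\beta=CK^2\tau^K$, and note that $\beta$ is bounded. Compare $\theta^+$ with a grid point within $n^{-2}$ of $\hat\theta_n$. Lemma 1 and **(H2)** give
$$\lambda\delta^2\le\lambda^{-1}n^{-2}+\beta(\delta+n^{-2})+2\zeta/n.$$
Solving for $\delta$ yields (5). □

### A.2 The upper bound

*Proof. (Theorem 1(a))* Let $K$ be the largest integer with $n^2\{18\max(1,R\sqrt n)\}^{2K}\le m$. Then $K\sim k_n$, and the middle term in the braces of (5) is at most $1/n$. Use the radii $D_1=R$ and $D_{j+1}=\Phi(D_j)$. They satisfy
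$$D_2\le e^{-(\gamma-o(1))K}+C/n,\qquad D_{j+1}\le CK^2(D_j/4)^K+C/n.$$
In particular they are at most $R$ for large $n$. Since $K^2\{(x+y)/4\}^K\le C(x^K+y^K)$ for $x,y\ge0$, induction gives
$$D_{r+1}\le e^{-(\gamma-o(1))K^r}+O(1/n).$$
By Lemma 3, applied in each round, $\|\tilde\theta_n-\hat\theta_n\|\le D_{r+1}$ with probability tending to one. □

### A.3 A random mixture model

For the lower bounds we use the coordinate $w=w(\theta)=\tanh(\theta/2)=2\pi-1$, and put $\bar w=w(R)$. Fix $w^\circ\in(0,\bar w)$ and a small $\alpha\in(0,1/6)$. Constants may now depend on $R$, $w^\circ$ and $\alpha$.

The observations take values in the countable set $\{+,-\}\cup\{(N,l):N\ge4,\ 1\le l\le N\}$. Let $p^0$ be the probability vector with $p^0_\pm=(1\pm w^\circ/2)/2$. Let $p_\pm=(1-\alpha)p^0_\pm$, and let the $p_{N,l}$ be proportional to $N^{-3}$ with total mass $\alpha$. Attach to each symbol $y$ a number $x_y\in(-1,1)$, with
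$$x_\pm=\pm\tfrac12,\qquad|x_{N,l}-\xi_{N,l}|\le N^{-3},\qquad\xi_{N,l}=\cos\frac{(2l-1)\pi}{2N}.$$
Under the prior $\Pi$, the $x_{N,l}$ are independent and uniform on these intervals.

For a probability vector $\omega$, put $F_x(w)=\sum_y\omega_y\log(1+wx_y)$. Call $\omega$ *admissible* if $\|\omega-p^0\|_1\le3\alpha$. When $\omega=p^0$ we have $F_x'(w^\circ)=0$. For admissible $\omega$ we have $\omega_++\omega_-\ge1/2$, and on $[-\bar w,\bar w]$,
$$\frac1{18}\le-F_x''\le\frac1{(1-\bar w)^2},\qquad|F_x'|\le\frac1{1-\bar w},\qquad|F_x'(w^\circ)|\le\frac{3\alpha}{1-\bar w}.\tag{6}$$
Take $\alpha$ so small that $J=\{w:|w-w^\circ|\le54\alpha/(1-\bar w)\}$ lies in $(0,\bar w)$. Then $F_x'$ has a unique zero, and it belongs to $J$.

The vector $p$ is admissible. Let $w_*=w_*(x)$ be the corresponding zero, and define
$$q_1(y)=p_y\frac{1+x_y}{1+w_*x_y},\qquad q_0(y)=p_y\frac{1-x_y}{1+w_*x_y}.$$
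Both sum to one, because $\sum_yp_yx_y/(1+w_*x_y)=0$. The mixture density at $w$ is $p_y(1+wx_y)/(1+w_*x_y)$. We take $w_*$ as the true parameter, so that *the observations have law $p$ whatever $x$ is*.

From now on $\omega$ is the vector of empirical frequencies, so $\ell_n=F_x+\text{constant}$. With probability tending to one,
$$\omega\text{ is admissible},\qquad\omega_{N,l}\ge p_{N,l}/2\quad\text{for all }l\le N\le(\log n)^3.\tag{7}$$
The maximum likelihood estimate $\hat w=\hat w(x)$ then lies in $J$. Since $F_x'(w_*)=O_P(n^{-1/2})$, the bounds (6) give **(H2)** with a constant $\lambda(R)$ depending only on $R$.

We condition on data satisfying (7) and on the auxiliary randomness of the procedure. The law of $x$ is still $\Pi$, and by (3) the procedure is a deterministic function of the simulated values of $S$. We take $n$ large and an integer $k$ such that
$$4\le k=O(\log n),\qquad r\le\log n,\qquad s\le n^{k-3}(\log n)^{-8k}.\tag{8}$$

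### A.4 Models that the simulations cannot distinguish

Let $P_{x,\psi}$ be the law of $S$ simulated at $\psi$, and write $H^2(P,P')=\sum_m(\sqrt{P(m)}-\sqrt{P'(m)})^2$.

**Lemma 4** *If $F_{x'}-F_x$ has a zero of order at least $k+1$ at $w(\psi)$, then*
$$H^2(P_{x,\psi},P_{x',\psi})\le Cn^{2-k}(2\log^2n)^{2k+4}.$$

*Proof.* The variable $S$ is a sum of independent Bernoulli variables with odds $e^\psi(1+x_{Y_i})/(1-x_{Y_i})$. Let $M_x$ be its moment generating function. For complex $|t|\le1$, $|w(\psi+t)|$ is bounded by a constant less than one, and
$$M_{x'}(t)/M_x(t)=\exp\{n(F_{x'}-F_x)(w(\psi+t))\}.$$
By Schwarz's lemma, the exponent has modulus at most $Cn|t|^{k+1}$. The two laws therefore have the same mean $\mu$. With $\rho=n^{-1/2}\log^2n$, we also get
$$|M_{x'}(t)/M_x(t)-1|\le Cn(2\rho)^{k+1}=o(1)\qquad(|t|\le2\rho).\tag{9}$$

At least $n/2$ of the Bernoulli variables have $x_{Y_i}=\pm1/2$. For real $|u|\le1$, the law tilted by $e^{uS}$ therefore has variance at least $cn$, and
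$$|M_x(u+iv)|\le M_x(u)e^{-cnv^2}\qquad(|v|\le\pi).\tag{10}$$
The same holds for $x'$.

Let $m$ be an integer with $|m-\mu|\le cn\rho$. There is $|u|\le\rho$ for which the tilt of $P_{x,\psi}$ has mean $m$. A sum of independent Bernoulli variables with integer mean has a mode at that mean (Darroch, 1964). Hence
$$P_{x,\psi}(m)\ge e^{-um}M_x(u)/(n+1).$$
Apply the inversion formula
$$P_{x,\psi}(m)=\frac{e^{-um}}{2\pi}\int_{-\pi}^{\pi}M_x(u+iv)e^{-ivm}\,dv$$
to both laws, using (9) for $|v|\le\rho$ and (10) elsewhere. This gives
$$\Big|\frac{P_{x',\psi}(m)}{P_{x,\psi}(m)}-1\Big|\le(n+1)\{Cn(2\rho)^{k+2}+3e^{-cn\rho^2}\}.$$
By Hoeffding's inequality, the other values of $m$ have mass at most $2e^{-2c^2n\rho^2}$ under each law. Since $n\rho^2=\log^4n$ and $k=O(\log n)$, the exponential terms are negligible. Thus $H^2\le Cn^4(2\rho)^{2k+4}$, which is the claim. □

The alternative $x'$ will be chosen after the simulations have been seen, so we need a comparison that holds for all alternatives at once. Put $A=n\log^2n$. Call a sample of size $s$, with counts $s_0,\dots,s_n$, *typical* for a positive law $P$ on $\{0,\dots,n\}$ if
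$$\sum_m\frac{(s_m-sP(m))^2}{sP(m)}\le A\qquad\text{and}\qquad s_m\le AsP(m)\ \text{ for all }m.$$
By Markov's inequality, a sample from $P$ is atypical with probability at most $(2n+1)/A$. All $r$ rounds are therefore typical for their true laws with probability at least $1-3/\log n$.

**Lemma 5** *Suppose a sample is typical for $P$, and $h^2\triangleq AsH^2(P,P')\le1/4$. Then its log-likelihood ratio of $P'$ to $P$ is at least $-5h$.*

*Proof.* Put $\delta_m=\sqrt{P'(m)/P(m)}-1$. Then $\sum P(m)\delta_m^2=H^2$ and $\sum P(m)\delta_m=-H^2/2$. Typicality gives $\sum s_m\delta_m^2\le h^2$, so $|\delta_m|\le1/2$ whenever $s_m\ge1$. By Cauchy–Schwarz, $\sum s_m\delta_m\ge-h-h^2/2$. Since $\log(1+\delta)\ge\delta-\delta^2$ for $|\delta|\le1/2$,
$$2\sum_ms_m\log(1+\delta_m)\ge-2h-3h^2\ge-5h.\qquad\square$$

A *transcript* $\sigma$ lists the values of $S$ obtained in the first $j\le r$ rounds. It determines $w_i=w(\varphi_i)$ for $i\le j+1$, where $w_1=0$ and $\varphi_{r+1}=\tilde\theta_n$. Let $P_x(\sigma)$ be its probability. Under (8), the bound of Lemma 4 gives $r^2AsH^2\to0$. Lemma 5 therefore implies that
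$$P_{x'}(\sigma)\ge P_x(\sigma)/2\tag{11}$$
whenever each round of $\sigma$ is typical under $x$ and $F_{x'}-F_x$ has zeros of order at least $k+1$ at $w_1,\dots,w_j$.

### A.5 The lower bound

Let $\tau_J=\tanh(\theta_J/4)$, where $w(\theta_J)=\min J$. For an integer $M\ge1$ and a large constant $C_1$, define
$$\epsilon_1=\frac{\tau_J^k}{C_1k^6M^2},\qquad\epsilon_j=\frac1{C_1^{jk}M^2}\prod_{i\le j}|w_{j+1}-w_i|^{k+1}\quad(j\ge2).$$

**Lemma 6** *Let $x\sim\Pi$ and $1\le j\le r$. The probability that the first $j$ rounds are typical and $|\hat w-w_{j+1}|<\epsilon_j$ is at most $5/M$.*

*Proof.* Fix a transcript $\sigma$ of $j$ rounds with $\epsilon_j>0$. Put $\tilde w=w_{j+1}$ and $I=(\tilde w-\epsilon_j,\tilde w+\epsilon_j)$. We construct a flow on the models that moves $\hat w$ out of $I$, while losing at most a constant factor in the prior and in the probability of $\sigma$.

*Step 1: the flow.* Let $N=j(k+1)+1\le(\log n)^3$. Only the coordinates $x_l=x_{N,l}$ will move. Since $w_1=0$, there is a polynomial $V(w)=\prod_{\nu=1}^{N-1}(w-\zeta_\nu)$ such that
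$$wV(w)=(w-\tilde w)\prod_{i\le j}(w-w_i)^{k+1}.$$
Partial fractions give
$$\frac{V(w)}{\prod_l(1+wx_l)}=\sum_l\frac{a_l(x)}{1+wx_l},\qquad a_l(x)=\frac{\prod_\nu(-1-\zeta_\nu x_l)}{\prod_{l'\ne l}(x_l-x_{l'})}.$$
The case where some $x_l=0$ follows by continuity. Let $T_u$ be the flow of the system $\dot x_l=\eta\,a_l(x)/\omega_{N,l}$, with $\eta>0$ chosen below. Along this flow,
$$\frac{d}{du}F_x(w)=\eta(w-\tilde w)U_x(w),\qquad U_x(w)=\frac{\prod_{i\le j}(w-w_i)^{k+1}}{\prod_l(1+wx_l)}.\tag{12}$$
In particular, $F_{T_ux}-F_x$ has zeros of order at least $k+1$ at $w_1,\dots,w_j$.

*Step 2: the effect on the prior.* The Chebyshev points $\xi_{N,l}$ are at least $4/N^2$ apart, and $\prod_{l'\ne l}|\xi_{N,l}-\xi_{N,l'}|\ge N2^{1-N}$. Passing from $\xi$ to $x$ multiplies each distance by at least $1-1/(2N)$. Hence
$$|x_l-x_{l'}|\ge2/N^2,\qquad\prod_{l'\ne l}|x_l-x_{l'}|\ge N2^{-N}.$$
The numerator of $a_l$ has modulus at most $\Gamma$, where $\Gamma=2$ if $j=1$ (only one $\zeta_\nu$ can be nonzero) and $\Gamma=2^N$ otherwise. Logarithmic differentiation gives $|\partial a_l/\partial x_l|\le CN^3|a_l|$. Also $\omega_{N,l}\ge cN^{-3}$ by (7).

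Choose $\eta=(C_2MN^6\Gamma2^N)^{-1}$ with $C_2$ large. Then $|\dot x_l|\le1/(MN^4)$, and the divergence of the vector field has modulus at most $1/2$.

Call $x$ *interior* if each $x_l$ is more than $1/(MN^4)$ from the ends of its interval. This fails with prior probability at most $1/M$. On interior points, for $0\le u\le1$, the map $T_u$ stays in the support of $\Pi$, is injective, and has Jacobian at least $1/2$.

*Step 3: the motion of $\hat w$.* Differentiating $F_x'(\hat w)=0$ and using (12),
$$\frac{d\hat w}{du}=\frac{\eta\,U_x(\hat w)}{-F_x''(\hat w)}\Big\{1+(\hat w-\tilde w)\frac{U_x'(\hat w)}{U_x(\hat w)}\Big\}.\tag{13}$$
Suppose $\hat w\in I$, and recall that $\hat w\in J$.

If $j=1$, then $U_x>0$ and $|U_x'/U_x|\le Ck$ on $J$, so the braces in (13) are at least $1/2$ when $C_1$ is large. Let $\mathsf T_N$ be the Chebyshev polynomial. For $w=\tanh(\theta/2)\in J$,
$$\prod_l(1+wx_l)\le C\prod_l(1+w\xi_{N,l})=C\,2^{1-N}w^N\mathsf T_N(1/w)\le2C(w/2)^N\coth(\theta/4)^N.$$
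As $N=k+2$, this gives $U_x(\hat w)\ge c\,2^N\tau_J^k$. By (6), the speed (13) is at least $c\tau_J^k/(Mk^6)$.

If $j\ge2$, put $\Delta=\min_{i\le j}|\tilde w-w_i|$. Then $\epsilon_j\le C_1^{-jk}2^N\Delta$ and $N\le2jk$. For large $C_1$ and $w\in I\cap J$, we thus have $|w-w_i|\ge|\tilde w-w_i|/2$ and
$$|(w-\tilde w)U_x'/U_x|\le\epsilon_j\{2N/\Delta+N/(1-\bar w)\}\le1/2.$$
On this set $U_x$ has a fixed sign, independent of $x$, and $|U_x|\ge4^{-N}\prod_i|\tilde w-w_i|^{k+1}$. The modulus of (13) is therefore at least $c\,16^{-N}N^{-6}M^{-1}\prod_i|\tilde w-w_i|^{k+1}$.

In both cases, for $C_1$ large, $\hat w$ moves in one fixed direction at speed greater than $2M\epsilon_j$ whenever it lies in $I$. It cannot re-enter $I$ after leaving. An orbit therefore cannot have $\hat w\in I$ at two times that differ by $1/M$ or more.

*Step 4: counting.* Let $E_\sigma$ be the set of interior $x$ under which $\sigma$ is typical and $\hat w(x)\in I$. By Step 3 and uniqueness of solutions of the differential system, the sets $T_{i/M}E_\sigma$, $0\le i<M$, are disjoint. By (11) and the Jacobian bound,
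$$\int P_x(\sigma)\,\Pi(dx)\ge\frac M4\int_{E_\sigma}P_x(\sigma)\,\Pi(dx).$$
The left-hand sides sum over $\sigma$ to at most one. Adding the probability $1/M$ of a non-interior $x$ proves the lemma. □

Put $\delta_j=|\hat w-w_{j+1}|/2\in[0,1]$ and $e_j=-\log\delta_j$, for $0\le j\le r$. Note that $|\tilde\theta_n-\hat\theta_n|\ge e^{-e_r}$. By Lemma 6, outside an event of probability $5r/M+3/\log n$, we have $2\delta_j\ge\epsilon_j$ for all $1\le j\le r$.

For $j\ge2$, either $\delta_j\ge\frac12\min_{i<j}\delta_i$, or $|w_{j+1}-w_{i+1}|\ge\delta_i$ for all $i<j$. In both cases $2\delta_j\ge C_1^{-jk}M^{-2}\prod_{i<j}\delta_i^{k+1}$. Outside the same event, therefore,
$$\begin{gathered}e_0\le C,\qquad e_1\le k\log(1/\tau_J)+C\log(kM),\\ e_j\le(k+1)\sum_{i<j}e_i+C(jk+\log M)\qquad(2\le j\le r).\end{gathered}\tag{14}$$
These bounds are uniform in the data satisfying (7) and in the auxiliary randomness, so the conditioning can be removed at a cost of $o(1)$ in probability.

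*Proof. (Theorem 1(b) and (c))* For (b), choose $w^\circ$ close to $\bar w$, and then $\alpha$ small, so that $\log(1/\tau_J)<\gamma'$. The least $k$ satisfying (8) has $k\sim k_n$. With $M=k$, (14) gives
$$e_r\le\{\log(1/\tau_J)+o(1)\}k^r$$
with probability tending to one. Hence
$$\int P_x\big(|\tilde\theta_n-\hat\theta_n|<e^{-\gamma'k_n^r}\big)\,\Pi(dx)\to0.$$
The prior does not depend on $n$. By Fatou's lemma, the integrand has lower limit zero for $\Pi$-almost every $x$.

For (c), take $k$ constant and $M=10r$. By (14), $e_r$ is bounded by a constant with probability at least $1/2-o(1)$. Consistency for every $x$ would contradict this, by dominated convergence. □

## B Proofs of Section 5

### B.1 The upper bound

*Proof. (Theorem 3(a))* We first locate $\hat\theta_n$ roughly in a bounded number of rounds. Fix a small $\eta>0$ and an $\eta$-net of $\Theta$. Join $\varphi$ to each net point by at most $\lceil R/\eta\rceil$ segments of length at most $\eta$. For each segment $[\psi,\theta]$, use one simulation at $\psi$. By Lemma 1 with $K=1$ and $\theta'=\psi$,
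$$W_\psi(\theta)/n=\ell_n(\theta)-\ell_n(\psi)+O(\eta^2)+O_P(n^{-1/2}).$$
Summing along the segments estimates $\ell_n-\ell_n(\varphi)$ on the net to within $O(\eta)+o_P(1)$. By **(H2)**, the best net point is within $C\sqrt\eta$ of $\hat\theta_n$ with probability tending to one.

Now run the algorithm from this point with $K=\lceil a\rceil+1$, so that $2\le K<a+2$ and $m\ge cn^a/\log n$. The middle term in (5) is at most a constant times
$$\max(D,n^{-1/2})\,n^{(K-2-a)/4}(\log n)^{1/4}.$$
There are therefore $\nu>0$ and $C_3$, independent of $\eta$, such that for large $n$,
$$\Phi(D)\le\max\{C_3D^K,\ n^{-\nu}\max(D,n^{-1/2})\}.\tag{15}$$
Use the right-hand side as the next radius. Choose $\eta$ so that the first radius $D=C\sqrt\eta$ satisfies $D\le R$ and $C_3D^{K-1}\le1/2$.

While the first term in (15) dominates, each round raises $C_3D^{K-1}$ to the power $K$. After at most $\log\log n/\log K+O(1)$ rounds we thus have $D=O(n^{-\nu})$. From then on the next radius is $O(n^{-\nu})\max(D,n^{-1/2})$, so a bounded number of further rounds gives $D=o(n^{-1/2})$. The failure probabilities in Lemma 3 sum to $o(1)$. □

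### B.2 The lower bounds

Fix $w^\circ$ and $\alpha$ as in Appendix A.3, depending only on $R$. For each theorem it suffices to show that $e_r\le\frac14\log n$ with probability bounded away from zero when $x\sim\Pi$. By dominated convergence, this excludes $\sqrt n$-consistency for every $x$ simultaneously.

*Proof. (Theorem 3(b))* Condition (8) holds with $k=\lfloor a\rfloor+4$. Take $M=\lceil\log n\rceil$. By (14), with probability tending to one, the partial sums $\Sigma_j=e_0+\dots+e_j$ satisfy
$$\Sigma_j\le(k+2)\Sigma_{j-1}+O(\log\log n).$$
Hence $e_r=O((a+6)^r\log\log n)=o(\log n)$. □

*Proof. (Theorem 4)* For $c\le1$, condition (8) holds with some $k\le C\log(ns_n)/\log n$. For the symbol $y=(4,1)$, (6) and (7) give
$$\frac{\partial\hat w}{\partial x_y}=\frac{\omega_y}{(1+\hat wx_y)^2\,(-F_x''(\hat w))}\ge\frac1C.$$
Thus $\hat w$ has a bounded density under $\Pi$. For a non-adaptive procedure, $w_1,\dots,w_r$ are fixed by our conditioning, so $Ee_i\le C$ for $i<r$. By Markov's inequality, $\sum_{i<r}e_i\le2Cr$ with probability at least $1/2$.

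With $M=\lceil\log n\rceil^2$, (14) now gives $e_r\le C(rk+\log\log n)$ with probability at least $1/2-o(1)$. This is at most $\frac14\log n$ when the constant $c$ of the theorem is small enough. □

## C Proofs of Section 6

*Proof. (Theorem 5)* In a step of radius $D$, compute the weights $\chi_j$ with $D'=\pi D/b_0$ in place of $D$. Put $\rho=\tanh\{\pi R/(2b_0)\}$. For $|u|<\rho$ we have $|h_{D'}(u)|<2R/D$ and $|\operatorname{Im}h_{D'}(u)|<b_0/D$. By **(H3)**, the coefficients in (4) satisfy $|A_i|\le Bn\rho^{-i}$.

The ratio $\tanh(D'/4)/\rho$ is at most $\min(\rho_1,CD)$ for some constant $\rho_1<1$. Therefore
$$|b(\theta)|\le Cn\min(\rho_1,CD)^{K+1}.\tag{16}$$
Since $\Lambda_\theta(0)=\Lambda_\theta'(0)=0$, Schwarz's lemma gives $|\Lambda_\theta(t)|\le CnD^2|t|^2$ for $|t|\le c/D$. Lemma 2 thus applies with $v=C\max(1,D\sqrt n)$.

In the proof of Lemma 3, bound the difference of the two truncation errors by $2\sup|b|$. This yields (5) with the new $v$, and with its first term replaced by $\min(\rho_1,CD)^{(K+1)/2}$.

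For fixed $r$, choose $K\sim k_n$ so that the middle term is at most $1/n$, as in Appendix A.2. Then $D_2\le e^{-cK}+C/n$, and $D_{j+1}\le CD_j^{K/4}+C/n$ for $j\ge2$ and large $n$. Hence $D_{r+1}\le\exp(-c'K^r)+O(1/n)$, which proves the first claim.

For the second claim, (16) with $K=1$ justifies the preliminary stage of Appendix B.1. With $K=\lceil a\rceil+1$, inequality (15) holds with the exponent $(K+1)/2\ge3/2$ in place of $K$. Thus $O(\log\log n)$ rounds give $D=O(n^{-\nu})$. Each later radius is $O(n^{-\nu/2})\max(D,n^{-1/2})$, and a bounded number of further rounds suffices. □

*Proof. (Proposition 2)* This is a version of the classical analyticity argument for one-dimensional Gibbs measures (see Ruelle, 1978). Write $W_\psi(\theta)-E_\psi W_\psi(\theta)=\sum_jX_j(Z_{j-1},Z_j)$, with $|X_j|\le\|\theta-\psi\|$. Let $t=u+iv$ lie in the rectangle of **(H3)**. Clearly $|\Lambda_\theta(u)|\le2Rn$.

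The ratio of the infimum to the supremum of $q_\psi e^{uX_j}$ is at least a constant $\sigma\in(0,1]$. After tilting by $e^{uW_\psi(\theta)}$, the latent variables form a Markov chain with kernels $Q_j(z,dz')\propto q_\psi(z,z')e^{uX_j(z,z')}\nu_j(dz')$, for some probability measures $\nu_j$. Hence $Q_j(z,\cdot)\ge\sigma\nu_j$, and $Q_j$ contracts the diameter of the range of a complex function by the factor $1-\sigma$.

Take $b_0=\sigma^2/64$ and $\epsilon=\sigma/4$. Put $\beta_n=1$, and define backwards
$$\beta_{j-1}(z)=\frac1{m_j}\int Q_j(z,dz')\,e^{ivX_j(z,z')}\beta_j(z'),$$
where $m_j$ is the value of the integral at $z=z_0$. Suppose $\beta_j(z_0)=1$ and the range of $\beta_j$ has diameter at most $\epsilon$. The integral then differs from $Q_j\beta_j(z)$ by at most $2b_0$. Hence $|m_j-1|\le\epsilon+2b_0\le1/2$, and the range of $\beta_{j-1}$ has diameter at most
$$\frac{(1-\sigma)\epsilon+4b_0}{1-\epsilon-2b_0}\le\epsilon.$$
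By induction these bounds hold for all $j$.

The moment generating function at $t$ equals $e^{\Lambda_\theta(u)}\prod_jm_j$, so it has no zero in the rectangle. Each $m_j$ is continuous in $v$ and equals one at $v=0$. Therefore $\Lambda_\theta(t)=\Lambda_\theta(u)+\sum_j\log m_j$, with principal logarithms, and $|\Lambda_\theta(t)|\le(2R+1)n$. □
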